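# Slow persuasion with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** When is the value of gradual information provision a viscosity solution of its Hamilton–Jacobi–Bellman equation, and when is it the only one? Escudé and Sinander showed that it is a solution if there are two states and the flow payoff is piecewise continuous. I extend their theorem to possibly degenerate controlled diffusions in any dimension, with bounded Lipschitz coefficients, compact convex sets of drift–covariance pairs, and a bounded Borel payoff that depends only on the state variable. If controls with one-dimensional noise span the state space, the value is a locally Lipschitz solution for every such payoff. If at each discontinuity the payoff approaches its upper limit along cones that the controller can enter, a comparison principle holds, and the value is continuous and is the unique bounded solution. For persuasion with finitely many states and Brownian signals, this yields an exact condition on the signals under which the equation has a unique solution for every expected-utility decision-maker with finitely many actions, none redundant. With two states, I characterise the payoffs for which uniqueness holds under every bounded continuous perturbation.

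## 1 Introduction

A persuader's payoff jumps when her audience changes its mind. If she can release evidence only gradually, she therefore controls a diffusion with a discontinuous flow payoff. The diffusion is also degenerate, since she can halt learning or confine it to a single question.

Escudé and Sinander (2023), henceforth ES, study this problem with two states of the world. Their Theorem 1 says that if the flow payoff is piecewise continuous, the sender's value is a continuous viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation. They do not show that it is the only solution, and they report knowing of no comparison principle that covers their payoffs. Their proof of continuity is one-dimensional.

With more states, the theorem can fail. Consider a buyer choosing among three suppliers, one of which is faulty. If evidence comes from a single Brownian signal, as in ES, a supplier's value of persuasion can be discontinuous (§3.1). Uniqueness also becomes harder. The payoff now jumps across surfaces, these surfaces meet, and the sender may be able to move the belief along them.

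This paper's main result, Theorem 1, concerns discounted control of a diffusion in any dimension. The coefficients are bounded and Lipschitz, and the available drift–covariance pairs form compact convex sets. The flow payoff is any bounded Borel function of the state variable.

The theorem has two parts. The first says that if controls with one-dimensional noise span the state space, the value is a locally Lipschitz viscosity solution. This contains ES's theorem and dispenses with piecewise continuity. The second is a comparison principle for all bounded semi-continuous sub- and super-solutions. It requires that at each discontinuity, the payoff be nearly maximal on some cone that the controller can enter quickly with non-vanishing probability. The cones need not be uniform in size or direction, and no stratification of the discontinuity set is assumed.

The idea behind the second part is as follows. Starting slightly inside a good cone costs the controller almost nothing, and the displacement persists for a short time. She can thus earn the favourable payoff, up to an error quadratic in the length of the time interval. These errors vanish when summed over ever shorter intervals, so she can use different cones at different times.

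I then apply the theorem to persuasion with finitely many states and signals. Call learning *reversible* if no non-trivial linear combination of log-odds is bound to move in one direction only. Theorem 2 considers expected-utility decision-makers with finitely many actions, none redundant. Under reversibility, the value is always the unique viscosity solution and does not depend on tie-breaking. Without reversibility, there is such a decision-maker for whom no continuous solution exists.

Finally, I return to ES's own model. Uniqueness holds under every bounded continuous perturbation of the payoff exactly when the payoff is continuous almost everywhere and has no upward spikes (Proposition 1). In particular, piecewise continuity alone does not imply a comparison principle.

### 1.1 Related literature

The closest paper is ES, which adds a graduality constraint to Kamenica and Gentzkow (2011). Kuvalekar and Lipnowski (2020) also use viscosity methods with a discontinuous payoff in one dimension. There the problem resembles optimal stopping, for which Lamberton and Zervos (2013) allow measurable rewards, so the main novelty of Theorem 1(a) lies in higher dimensions. The division of attention among Brownian signals follows Liang, Mu and Syrgkanis (2022). Bayraktar and Wang (2025) study hypoellipticity of degenerate belief processes in testing problems. Independence of tie-breaking has a static counterpart in Lipnowski, Ravid and Shishkin (2024).

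Under uniform ellipticity, measurable payoffs can be handled by the methods of Krylov (1980); see Criens, Park and Park (2026) for recent results. A controller who can freeze the state violates that hypothesis.

For degenerate equations with discontinuous data, the solution concept goes back to Ishii (1985). The closest comparison principle is that of Soravia (2006), who treats second-order equations whose inhomogeneous term jumps across Lipschitz surfaces. He compares a restricted class of sub- and super-solutions and obtains uniqueness among continuous solutions. Theorem 1(b) needs no such restriction and assumes no surface structure, and it *proves* that the value is continuous. Unlike Soravia's result, it is specific to control problems and involves a condition on the dynamics. Section 3.1 shows that continuity requires some such condition. For deterministic control, see Garavello and Soravia (2004) and Barles and Chasseigne (2015).

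Several ingredients are borrowed. Bounding solutions by the values of the payoff's two envelopes (Lemma 1) is familiar from the deterministic theory. Inward displacement comes from Soner (1986), and semi-continuity along cones from Katsoulakis (1994). Lemma 3 is a controlled version of the classical fact that a cone is not thin at its vertex. Lemma 2 parallels the local Lipschitz continuity of separately concave functions, and uses a concave barrier in the manner of Ishii and Lions (1990).

### 1.2 Roadmap

Section 2 describes the model. Section 3 states and proves the main theorem. Reversible learning is the subject of §4, and two states of §5. The longer arguments are in the appendices.

## 2 Model

### 2.1 State and payoffs

The state of the world is $\theta\in\{0,\dots,d\}$. The common belief $p$ has full support, and I identify it with its log-odds $x=(\log(p_\theta/p_0))_{\theta=1}^d\in\mathbf R^d$. The sender discounts at rate $r>0$ and has a bounded Borel flow payoff $u(x)$.

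In the leading case, $u$ arises from a decision-maker with finitely many actions. Action $a$ gives the decision-maker a payoff $f_D(a,p)$ that is affine in $p$, and the sender a payoff $f_S(a,p)$ that is continuous on the closed simplex. No action is redundant: each is uniquely optimal for the decision-maker at some belief. She acts myopically, as in ES's Markov perfect equilibria, and breaks ties by an arbitrary Borel rule, possibly mixed. Call a payoff $u$ that arises in this way *ordinary*.

### 2.2 The sender's information provision

There are $J$ signals. Signal $j$ has drift $\mu_{j\theta}$ in state $\theta$, normalised so that $\mu_{j0}=0$. Write $\mu_j=(\mu_{j\theta})_{\theta=1}^d$ and $\mu_j^2=(\mu_{j\theta}^2)_{\theta=1}^d$. At each time the sender chooses $\lambda\in\mathbf R_+^J$ with $\sum_j\lambda_j\le\bar\lambda$, where $\bar\lambda>0$. Everyone observes

$$dY^j=\mu_{j\theta}\lambda_j\,dt+\sqrt{\lambda_j}\,d\tilde B^j,$$

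where the $\tilde B^j$ are independent Brownian motions. By Bayes's rule, the log-odds $X$ satisfy

$$dX=\sum_j\left(\mu_j\,dY^j-\tfrac12\mu_j^2\lambda_j\,dt\right),\qquad dY^j=\bar\mu_j(X)\lambda_j\,dt+\sqrt{\lambda_j}\,dB^j. \tag{1}$$

Here $\bar\mu_j=\sum_\theta p_\theta\mu_{j\theta}$, and $B$ is a Brownian motion under the common belief.

ES's model is the case $d=J=1$ with $\mu_1\ne0$. They require $\lambda$ to be adapted to the belief. This does not restrict the attainable laws, because $\lambda$ can be read off the belief's quadratic variation.

### 2.3 A general control problem

Let $\Lambda$ be a compact metric space. Let $b:\mathbf R^d\times\Lambda\to\mathbf R^d$ and $\sigma:\mathbf R^d\times\Lambda\to\mathbf R^{d\times m}$ be bounded, continuous, and Lipschitz in $x$ uniformly in $\lambda$. Assume that $\{(b,\sigma\sigma^\top)(x,\lambda):\lambda\in\Lambda\}$ is convex for each $x$.

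A *strategy* consists of a filtered probability space, a Brownian motion $B$, and a progressively measurable $\Lambda$-valued process $(\lambda_t)$. For each initial point $x$, it induces the solution $X=X^x$ of

$$dX_t=b(X_t,\lambda_t)\,dt+\sigma(X_t,\lambda_t)\,dB_t,\qquad X_0=x.$$

Let $\mathcal X\subseteq\mathbf R^d$ be a non-empty closed set that $X^x$ never leaves when $x\in\mathcal X$, whatever the strategy. For bounded Borel $g:\mathcal X\to\mathbf R$, put

$$\Pi[g]=\mathbf E\int_0^\infty re^{-rt}g(X^x_t)\,dt,\qquad V[g](x)=\sup_{\text{strategies}}\Pi[g].$$

The value function is $v=V[u]$.

These assumptions are maintained throughout. The sender's problem satisfies them with $\mathcal X=\mathbf R^d$, because the drift and covariance in (1) are linear in $\lambda$.

## 3 The sender's value function

### 3.1 A three-state example

Supplier $\theta\in\{0,1,2\}$ is faulty. The decision-maker buys from the supplier least likely to be faulty, so $f_D(a,p)=-p_a$. The sender is supplier 1, and earns $1$ when chosen and $0$ otherwise. There is a single signal, with drift $\theta$.

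By (1), the statistic $2X_1-X_2=\log(p_1^2/(p_0p_2))$ grows at rate $\lambda$, so it never falls. The sender can be chosen only if $p_1\le\min\{p_0,p_2\}$, which requires $p_1^2\le p_0p_2$. Hence $v=0$ wherever $p_1^2>p_0p_2$. But $v=1$ wherever $p_1<\min\{p_0,p_2\}$, since she can stay silent. So $v$ is discontinuous at the uniform belief.

### 3.2 The HJB equation and viscosity solutions

The HJB equation is

$$w=u+\frac1rHw,\qquad\text{where}\quad H\phi(x)=\max_{\lambda\in\Lambda}\left\{b(x,\lambda)\cdot D\phi(x)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x,\lambda)D^2\phi(x)\big)\right\}. \tag{HJB}$$

Write $g^\star$ and $g_\star$ for the upper and lower semi-continuous envelopes of $g$ on $\mathcal X$.

**Definition 1.** A bounded upper semi-continuous $w:\mathcal X\to\mathbf R$ is a *sub-solution* if $w(x)\le u^\star(x)+H\phi(x)/r$ whenever $\phi\in C^2(\mathbf R^d)$ and $w-\phi$ has a local maximum on $\mathcal X$ at $x$. A bounded lower semi-continuous $w$ is a *super-solution* if $w(x)\ge u_\star(x)+H\phi(x)/r$ whenever $w-\phi$ has a local minimum there. A *viscosity solution* is both, and so is bounded and continuous.

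The inequalities are invariant under smooth changes of variable. With two states, they are those of ES.

The theorem uses two conditions, one for each part.

**Definition 2.** The problem is *steerable* if $\mathcal X=\mathbf R^d$ and every point has a neighbourhood $G$ and controls $\lambda^1,\dots,\lambda^d$ such that, for all $z\in G$, the matrices $\sigma(z,\lambda^j)$ have rank one and their ranges span $\mathbf R^d$.

The sender's problem is steerable whenever $\mu_1,\dots,\mu_J$ span $\mathbf R^d$, since she can devote her whole budget to any one signal.

For a unit vector $\eta$ and $\varepsilon>0$, define the open truncated cone

$$K(\eta,\varepsilon)=\left\{z:0<|z|<\varepsilon,\ \big|z/|z|-\eta\big|<\varepsilon\right\}.$$

**Definition 3.** A unit vector $\eta$ is *feasible* at $x\in\mathcal X$ if for every $\varepsilon>0$,

$$\limsup_{h\downarrow0}\ \sup_{\text{strategies}}\mathbf P\big(X_h^x-x\in K(\eta,\varepsilon)\big)>0.$$

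The payoff $u$ is *accessible* if for every discontinuity point $x$ and every $\delta>0$, there are an $\eta$ feasible at $x$ and an $\varepsilon>0$ such that $u\ge u^\star(x)-\delta$ on $\mathcal X\cap(x+K(\eta,\varepsilon))$.

Feasibility can often be read off the coefficients.

**Observation 1.** A unit vector $\eta$ is feasible at $x$ if it lies in the span of the ranges of the matrices $\sigma(x,\lambda)$, $\lambda\in\Lambda$. It is also feasible if, for some $\lambda$, $\sigma(x,\lambda)=0$ and $b(x,\lambda)$ is a positive multiple of $\eta$.

*Proof.* The range of an average of positive semi-definite matrices is the sum of their ranges. So in the first case, convexity yields a single $\lambda$ for which $\eta$ is in the range of $\sigma(x,\lambda)$. Under this constant control, $(X_h-x)/\sqrt h$ converges in law to a Gaussian vector whose support contains $\eta$. In the second case, the constant control gives $\mathbf E|X_h-x|^2=O(h^2)$ by Gronwall's inequality, and hence $(X_h-x)/h\to b(x,\lambda)$ in $L^2$. ∎

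Thus when the noise directions span $\mathbf R^d$, accessibility is a pointwise cone condition on $u$ alone. It allows any number of regions to meet, for instance in a chequerboard. It also allows dense discontinuities, as for a monotone function on the line.

**Theorem 1 (dynamic programming and comparison).** In the problem of §2.3, let $u$ be bounded and Borel.

(a) If the problem is steerable, then $v$ is locally Lipschitz and is a viscosity solution of (HJB).

(b) If $u$ is accessible, then every sub-solution lies below every super-solution. Moreover $V[u_\star]=v=V[u^\star]$, and $v$ is continuous and is the unique viscosity solution of (HJB).

Part (b) does not assume steerability or that the state can be frozen.

### 3.3 Proof of Theorem 1

Normalise so that $0\le u\le1$. The starting point is the following lemma, proved by standard methods in appendix A.

**Lemma 1.** $v^\star$ is a sub-solution and $v_\star$ is a super-solution. The function $V[u^\star]$ is upper semi-continuous and lies above every sub-solution. The function $V[u_\star]$ is lower semi-continuous and lies below every super-solution.

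Part (a) follows from Lemma 1 and the next lemma, which is proved in appendix B.

**Lemma 2.** If the problem is steerable, then $v$ is locally Lipschitz.

For part (b), write $w=V[u_\star]$. Since $w\le v\le V[u^\star]$, every claim follows from Lemma 1 once we show that

$$w\ge V[u^\star]. \tag{2}$$

The first step is that moving into a feasible cone is free in the limit (appendix C).

**Lemma 3.** If $\eta$ is feasible at $x$ and $\varepsilon>0$, there are points $x_n\to x$ in $\mathcal X\cap(x+K(\eta,\varepsilon))$ with $w(x_n)\to w(x)$.

Next, reduce to countably many cones. Let $(\eta_k,\varepsilon_k)_{k\ge1}$ enumerate the pairs with $\eta_k$ in a countable dense subset of the unit sphere and $\varepsilon_k\in(0,1)$ rational. Put $K_k=K(\eta_k,\varepsilon_k)$ and $\hat K_k=K(\eta_k,2\varepsilon_k)$. Setting $u_\star=1$ off $\mathcal X$, define

$$g_k(x)=\inf_{z\in\hat K_k}u_\star(x+z).$$

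Let $S_k$ be the set of $x\in\mathcal X$ for which there are $x_n\to x$ in $\mathcal X\cap(x+K_k)$ with $w(x_n)\to w(x)$. Finally, let $g_0=u_\star$ and $S_0=\mathcal X$. Appendix D proves the key estimate.

**Lemma 4.** For each $k\ge0$, $g_k$ and $S_k$ are Borel. There is a constant $C_k$ such that for all $x\in S_k$, all $h\in(0,1]$ and all strategies,

$$w(x)\ge\mathbf E\left[\int_0^hre^{-rs}g_k(X_s^x)\,ds+e^{-rh}w(X_h^x)\right]-C_kh^2. \tag{3}$$

Fix $\delta>0$. I claim that every $x\in\mathcal X$ has an index $k$ with

$$x\in S_k\quad\text{and}\quad g_k(x)\ge u^\star(x)-\delta. \tag{4}$$

If $u$ is continuous at $x$, take $k=0$. Otherwise take $\eta$ and $\varepsilon$ from Definition 3, and choose $k$ with $\varepsilon_k<\varepsilon/3$ and $|\eta_k-\eta|<\varepsilon_k/2$. Then $K_k\supseteq K(\eta,\varepsilon_k/2)$, so $x\in S_k$ by Lemma 3. Also $\hat K_k\subseteq K(\eta,\varepsilon)$. A lower bound for $u$ on a relatively open set is also one for $u_\star$, so $g_k(x)\ge u^\star(x)-\delta$.

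Let $k(x)$ be the least index satisfying (4); this is a Borel function. For $N\in\mathbf N$, let $k_N(x)=k(x)$ if $k(x)\le N$, and $k_N(x)=0$ otherwise. Then $x\in S_{k_N(x)}$ for every $x$. Put $C=\max_{k\le N}C_k$.

Now fix an initial point $x$ and a strategy, and let $\omega(t)=e^{-rt}\mathbf Ew(X_t)$. Conditional on the path up to time $t$, the future is distributed as under some strategy started at $X_t$ (fact (F2) in appendix A). Applying (3) at $X_t$ with index $k_N(X_t)$ gives

$$\omega(t)-\omega(t+h)\ge e^{-rt}\int_0^hre^{-rs}\,\mathbf E\,g_{k_N(X_t)}(X_{t+s})\,ds-Ch^2e^{-rt}.$$

Integrate over $t\in\mathbf R_+$ and divide by $h$. Since $\omega\le w(x)$ by fact (F3), we obtain

$$w(x)\ge\frac1h\int_0^h\omega(t)\,dt\ge\frac1h\int_0^he^{-rs}I(s)\,ds-\frac{Ch}r,$$

where $I(s)=\mathbf E\int_0^\infty re^{-rt}g_{k_N(X_t)}(X_{t+s})\,dt$. Moreover,

$$|I(s)-I(0)|\le\sum_{k\le N}\mathbf E\int_0^\infty re^{-rt}\,|g_k(X_{t+s})-g_k(X_t)|\,dt.$$

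The right side vanishes as $s\downarrow0$, by continuity of translation in $L^1$ along each path and bounded convergence. Letting $h\downarrow0$ and using (4) therefore yields

$$w(x)\ge I(0)\ge\Pi[u^\star]-\delta-\Pi[\mathbf 1_{\{k(\cdot)>N\}}].$$

Let $N\to\infty$, then $\delta\downarrow0$, and take the supremum over strategies. This proves (2). ∎

**Corollary 1.** If the problem is steerable, then $V[u_\star]$ is the least viscosity solution of (HJB) and $V[u^\star]$ is the greatest.

*Proof.* By Theorem 1(a), they solve the equations with payoffs $u_\star$ and $u^\star$, respectively. The envelopes of both payoffs lie between $u_\star$ and $u^\star$, so both functions solve (HJB). They are extremal by Lemma 1. ∎

### 3.4 The role of cones

Say that $u$ *has no spikes* if $(u_\star)^\star=u^\star$. In the two-state model, this condition and almost-everywhere continuity suffice for uniqueness (§5). In higher dimensions they do not, and the cones in Definition 3 cannot be replaced by sets of positive density.

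**Example 1.** On $\mathbf R^2$, let $dX^1=\sqrt{1-\lambda}\,dB^1$ and $dX^2=\sqrt\lambda\,dB^2$, with $\lambda\in[0,1]$. This problem is steerable, and every direction is feasible. Take a smooth $\zeta\ge0$ with compact support in $(1,2)$ and maximum $1$, and let

$$u(x)=\sum_{n\ge1}\zeta(2^nx_2)\sin(2^nx_1)-M\min\{|x_2|,1\}.$$

This payoff is continuous off the axis $\{x_2=0\}$ and has no spikes. At each point of the axis, $u^\star=1$ and every set $\{u>1-\delta\}$ has positive lower density. Yet for large $M$, (HJB) has more than one viscosity solution. The proof is in appendix E.

## 4 Reversible learning

Return to the sender's problem (1). The failure in §3.1 came from a statistic that could not fall.

**Definition 4.** Learning is *reversible* if there is no $c\in\mathbf R^d\setminus\{0\}$ such that $c\cdot\mu_j=0$ and $c\cdot\mu_j^2\le0$ for every $j$.

By (1), such a $c$ would make $c\cdot X_t$ non-decreasing under every strategy. For ordinary payoffs, this is the only obstacle.

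**Theorem 2.** In the model of §§2.1–2.2, the following are equivalent.

1. Learning is reversible.
2. For every ordinary $u$, the value $v$ is continuous and is the unique viscosity solution of (HJB).
3. For every ordinary $u$, (HJB) has a viscosity solution.

When they hold, the value of an ordinary payoff does not depend on the decision-maker's tie-breaking rule.

A single signal is never reversible when $d\ge2$: take $c\perp\mu_1$ with the appropriate sign. So ES's theorem fails for every one-signal model with three or more states.

Signals that span $\mathbf R^d$ are reversible, but spanning is not necessary. With four states, take two signals whose drifts before normalisation are $(1,-1,0,0)$ and $(0,0,1,-1)$. Up to scale, the only noiseless linear statistic of the log-odds is $\log(p_0p_1/(p_2p_3))$. The first signal lowers it and the second raises it.

*Proof of Theorem 2.* Suppose that 1 holds. Appendix F establishes the following.

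**Lemma 5.** If learning is reversible, every direction is feasible at every $x\in\mathbf R^d$.

Let $u$ be ordinary. Let $\bar u(p)$ be the largest $f_S(a,p)$ among actions that are optimal at $p$. Then $\bar u$ is upper semi-continuous and $u\le\bar u$, so $u^\star\le\bar u$.

Fix $p$, and let $a$ attain $\bar u(p)$. This action is uniquely optimal on some open ball of beliefs $q$. Since $f_D$ is affine, it is also uniquely optimal at $(1-t)p+tq$ for all such $q$ and all $t\in(0,1]$. Passing to log-odds is a diffeomorphism, so these beliefs contain a set of the form $x+K(\eta,\varepsilon)$, where $x$ is the log-odds of $p$. On that set $u=f_S(a,\cdot)$, which is continuous.

It follows that $u^\star=\bar u$ and, by Lemma 5, that $u$ is accessible. Theorem 1(b) gives statement 2. It also gives $v=V[\bar u]$, which does not depend on tie-breaking.

Clearly 2 implies 3. To finish, suppose that 1 fails for some $c$. Let $\ell(p)=c\cdot x$, a smooth function of $p$ with non-zero derivative. Fix a full-support belief $\bar p$ and linearly independent directions $e_1,\dots,e_d$ in the simplex along which $\ell$ has negative derivative at $\bar p$. For small $t>0$, the simplex $S$ with vertices $\bar p,\bar p+te_1,\dots,\bar p+te_d$ consists of full-support beliefs, and $\ell\le\ell(\bar p)$ on $S$.

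Let $\xi_0,\dots,\xi_d$ be the barycentric coordinates relative to $S$. Give the decision-maker actions $i=0,\dots,d$ with payoffs $-\xi_i(p)$, and one further action with payoff $0$. Action $i$ is uniquely optimal just outside the centre of the facet $\{\xi_i=0\}$. The further action is uniquely optimal in the interior of $S$, and is not optimal outside $S$. Let the sender earn $1$ from the further action and $0$ from the others.

The resulting $u$ is ordinary. Under every tie-breaking rule, $u^\star=\mathbf 1_S$ and $u_\star=\mathbf 1_{\operatorname{int}S}$. Silence gives $V[u_\star]=1$ on $\operatorname{int}S$. Since $\ell$ never falls, $V[u^\star]=0$ on $\{\ell>\ell(\bar p)\}$. Both sets accumulate at $\bar p$, so no function between $V[u_\star]$ and $V[u^\star]$ is continuous. By Lemma 1, statement 3 fails. ∎

## 5 Two states

Let $d=J=1$ and $\mu_1\ne0$, and work with the probability $p\in(0,1)$ of state 1. Put $\beta(p)=\bar\lambda\mu_1^2p^2(1-p)^2/(2r)$. The belief is a martingale with

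$$d\langle p\rangle_t=2r\beta(p_t)(\lambda_t/\bar\lambda)\,dt,$$

and (HJB) reads $w=u+\beta\max\{0,w''\}$.

This problem is steerable, so $v$ is a viscosity solution on $(0,1)$ for every bounded Borel $u$. Suppose that $u$ is defined on $[0,1]$ and is continuous at $0$. By Markov's inequality, for every $\delta>0$,

$$|v(p)-u(0)|\le\sup_{q\le\delta}|u(q)-u(0)|+2p\sup|u|/\delta.$$

Hence $v(p)\to u(0)$ as $p\to0$, and similarly at $1$. This recovers ES's Theorem 1, including its boundary condition.

Uniqueness admits an exact description.

**Proposition 1.** In the two-state model, let $u:(0,1)\to\mathbf R$ be bounded and Borel. The following are equivalent.

1. For every bounded continuous $g$, (HJB) with payoff $u+g$ has exactly one viscosity solution.
2. $u$ is continuous Lebesgue-almost everywhere and has no spikes.

When they hold, every sub-solution lies below every super-solution.

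The proof is in appendix G.

So a bounded piecewise continuous payoff satisfies a comparison principle provided it has no spikes. The proviso cannot be dropped. For $u=\mathbf 1_{\{1/2\}}$, both $V[u_\star]=0$ and $v\ne0$ are viscosity solutions, and both vanish at the endpoints.

## Appendices

Throughout, $0\le u\le1$, except in appendix E. The letter $C$ denotes constants that may change from line to line.

### A Proof of Lemma 1

Let $\mathcal P(x)$ be the set of laws of $X^x$ on $C(\mathbf R_+,\mathbf R^d)$ as the strategy varies. I use three known facts, valid under the assumptions of §2.3.

**(F1)** $\mathcal P(x)$ is weakly compact.

**(F2)** For $P\in\mathcal P(x)$ and $t\ge0$, the conditional law of $(X_{t+s})_{s\ge0}$ given $(X_s)_{s\le t}$ belongs to $\mathcal P(X_t)$, $P$-a.s.

**(F3)** For bounded Borel $g$, the function $V[g]$ is universally measurable. For every bounded stopping time $\tau$ of the path's filtration,

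$$V[g](x)=\sup_{P\in\mathcal P(x)}\mathbf E^P\left[\int_0^\tau re^{-rt}g(X_t)\,dt+e^{-r\tau}V[g](X_\tau)\right].$$

For (F1), which uses convexity, see El Karoui, Nguyen and Jeanblanc-Picqué (1987) and Haussmann and Lepeltier (1990). For (F2) and (F3), see El Karoui and Tan (2013, §3); (F3) is also in Criens and Niemann (2023, Theorem 2.6 and §5).

*Step 1: the viscosity inequalities.* Let $v^\star-\phi$ have a local maximum at $x$. Since $v$ is bounded, we may assume that $\phi$ and its first two derivatives are bounded, that $\phi\ge v^\star$ on $\mathcal X$, and that $\phi(x)=v^\star(x)$. Take $x_n\to x$ with $\gamma_n=\phi(x_n)-v(x_n)\to0$, and positive $h_n\to0$ with $\gamma_n/h_n\to0$. By (F3) and Itô's formula,

$$-\frac{\gamma_n}{h_n}\le\sup_{\text{strategies}}\frac1{h_n}\mathbf E\int_0^{h_n}e^{-rt}(ru^\star-r\phi+H\phi)(X_t^{x_n})\,dt.$$

The function in parentheses is bounded and upper semi-continuous. Also $X_t^{x_n}\to x$ in probability, uniformly over strategies and $t\le h_n$. Hence $0\le(ru^\star-r\phi+H\phi)(x)$, so $v^\star$ is a sub-solution.

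For $v_\star$, run the same argument with the inequalities reversed, using $u_\star$ and one constant control at a time.

*Step 2: Lipschitz payoffs.* Let $w_1$ be a sub-solution and $w_2$ a super-solution for a bounded Lipschitz payoff $g$. Put $\psi(x)=\sqrt{1+|x|^2}$, and let $(x,y)$ maximise

$$w_1(x)-w_2(y)-\tfrac\alpha2|x-y|^2-\varepsilon\psi(x)-\varepsilon\psi(y)$$

over $\mathcal X^2$. Apply Theorem 3.2 of Crandall, Ishii and Lions (1992), which holds on locally compact sets. It gives matrices $M_1,M_2$ such that $(\alpha(x-y),M_1)$ is in the closed superjet of $w_1-\varepsilon\psi$ at $x$, $(\alpha(x-y),M_2)$ is in the closed subjet of $w_2+\varepsilon\psi$ at $y$, and

$$z^\top M_1z-z'^\top M_2z'\le3\alpha|z-z'|^2\quad\text{for all }z,z'.$$

Subtract the two viscosity inequalities and use the Lipschitz continuity of $b$, $\sigma$ and $g$. This gives

$$w_1(x)-w_2(y)\le C\left(|x-y|+\alpha|x-y|^2+\varepsilon\right).$$

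As $\alpha\to\infty$ we have $\alpha|x-y|^2\to0$ (ibid., Lemma 3.1). So $w_1-w_2-2\varepsilon\psi\le C\varepsilon$ everywhere, and letting $\varepsilon\downarrow0$ gives $w_1\le w_2$. By step 1, $V[g]^\star\le V[g]_\star$. Thus $V[g]$ is continuous and is a viscosity solution for $g$.

*Step 3: approximation.* Take uniformly bounded Lipschitz functions $g_n\uparrow u_\star$. Monotone convergence gives $V[g_n]\uparrow V[u_\star]$, so the limit is lower semi-continuous. A super-solution for $u$ is one for $g_n$, so it lies above each $V[g_n]$ by step 2.

Now take $g_n\downarrow u^\star$ instead. Every sub-solution lies below each $V[g_n]$, so it remains to show that $V[g_n]\downarrow V[u^\star]$. Let $P_n\in\mathcal P(x)$ be $1/n$-optimal for $g_n$. By (F1), a subsequence converges to some $P\in\mathcal P(x)$. For each $k$, monotonicity and weak convergence give $\lim_nV[g_n](x)\le\Pi[g_k]$, where the right side is evaluated under $P$. As $k\to\infty$, it decreases to $\Pi[u^\star]\le V[u^\star](x)$. ∎

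### B Proof of Lemma 2

The plan is to steer the state exactly to a nearby point $z$, at a cost proportional to the distance.

Fix a closed ball $G$ on which one list $\lambda^1,\dots,\lambda^d$ satisfies Definition 2, and let $z\in G$. Write $\sigma(z,\lambda^j)=\nu_jq_j^\top$ with $|q_j|=1$, and let $A$ have columns $\nu_j$. The matrix $AA^\top=\sum_j\sigma\sigma^\top(z,\lambda^j)$ is positive definite and continuous in $z$. So $A$ and $A^{-1}$ are bounded, and all constants below are uniform in $z\in G$.

Use the coordinates $y=A^{-1}(x-z)$. Under $\lambda^j$, the process $y$ has drift $O(1)$ and diffusion matrix $e_jq_j^\top+O(|y|)$, where $e_j$ is the $j$th unit vector.

*Step 1: a barrier.* Define

$$F_i(y)=(y_i,|y|^2)\in\mathbf R^2,\qquad N(y)=\sum_{i=1}^d|F_i(y)|.$$

The function $N$ is smooth off the origin, and $|y|\le N(y)\le C|y|$ for $|y|\le1$.

Suppose that $0<|y|\le1$, that $|y_j|\ge|y|/(2\sqrt d)$, and that control $\lambda^j$ is used. Then $F_i$ has drift $O(1)$. Its diffusion matrix $\Sigma_i$ has first row $\mathbf 1_{\{i=j\}}q_j^\top+O(|y|)$ and second row $O(|y|)$. By Itô's formula, the drift of $|F_i|$ is

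$$O(1)+\frac{|\Sigma_i^\top n_i|^2}{2|F_i|},\qquad\text{where }n_i=\frac{(-|y|^2,\,y_i)}{|F_i|}.$$

For $i\ne j$ we have $\Sigma_i=O(|y|)$. For $i=j$, the first entry of $n_j$ is at most $|y|^2/|y_j|=O(|y|)$ in absolute value. Either way $\Sigma_i^\top n_i=O(|y|)$. Since $|F_i|\ge|y|^2$, the drift of $N$ is at most a constant $C_0>0$.

The diffusion vector of $N$ is

$$\sum_i\frac{\Sigma_i^\top F_i}{|F_i|}=\frac{y_j}{|F_j|}\,q_j+O(|y|).$$

Its length is at least $1/2$ for small $|y|$, because $|y_j|/|F_j|\ge1-O(|y|)$.

Put $\kappa=4(C_0+1)$ and $\psi=N-\kappa N^2$. Choose $\rho\in(0,1]$ so small that, for $|y|\le\rho$, the length bound holds and $2\kappa N\le1$. In that region $|y|/2\le\psi\le C|y|$. Under the suppositions above, the drift of $\psi$ is at most $C_0-\kappa/4=-1$.

*Step 2: a strategy.* Start with $0<|y|<\rho$ and proceed in phases. At the start of a phase, choose $j$ to maximise $|y_j|$, so that $|y_j|\ge|y|/\sqrt d$. Use $\lambda^j$ until $|y_j|\le|y|/(2\sqrt d)$ or $|y|=\rho$. Stop if $|y|\in\{0,\rho\}$; otherwise begin a new phase. Let $\tau$ be the total duration of the phases, and use any control after $\tau$.

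Suppose that infinitely many phases occur in finite time. The direction $y/|y|$ moves by at least $1/(2\sqrt d)$ in each of them, so continuity of the path forces $y_\tau=0$. Hence $\tau$ is always the first time at which $|y|\in\{0,\rho\}$.

Apply Itô's formula to $\psi$ up to time $\tau\wedge n\wedge\inf\{t:|y_t|\le1/n\}$, and let $n\to\infty$. Step 1 and Fatou's lemma show that $\tau$ is finite a.s. and that

$$\mathbf E[\tau+\psi(y_\tau)]\le C|x-z|.$$

So both $\mathbf E\tau$ and $\mathbf P(X_\tau\ne z)$ are at most $C|x-z|$. Using (F3) at $\tau\wedge n$ and letting $n\to\infty$,

$$v(x)\ge\mathbf E\left[e^{-r\tau}\mathbf 1_{\{X_\tau=z\}}\right]v(z)\ge v(z)-r\mathbf E\tau-\mathbf P(X_\tau\ne z)\ge v(z)-C|x-z|.$$

For nearby $x,z\in G$, their roles may be exchanged. ∎

### C Proof of Lemma 3

By feasibility, there are $c>0$, times $h_n\downarrow0$ and strategies such that $Z_n=X^x_{h_n}$ lies in $x+K(\eta,\varepsilon)$ with probability at least $c$. The coefficients are bounded, so $Z_n\to x$ in probability.

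Since $w$ is bounded and lower semi-continuous, $\mathbf E(w(Z_n)-w(x))^-\to0$. By (F3), $\mathbf Ew(Z_n)\le e^{rh_n}w(x)$. Together these give $\mathbf E|w(Z_n)-w(x)|\to0$.

So for any $\delta>0$ and large $n$, there is positive probability that $Z_n\in x+K(\eta,\varepsilon)$, $|Z_n-x|<\delta$ and $|w(Z_n)-w(x)|<\delta$ all hold. As $Z_n\in\mathcal X$ a.s., the required points exist. ∎

### D Proof of Lemma 4

For $k=0$, the claim follows from (F3). Let $k\ge1$.

*Measurability.* If $f$ is lower semi-continuous on $\mathbf R^d$ and $O$ is open, then $x\mapsto\inf_{z\in O}f(x+z)$ is Borel. Indeed, $O$ is a countable union of compact sets, and the infimum over each of them is lower semi-continuous in $x$. This applies to $g_k$.

Extend $w$ by the value $2$ off $\mathcal X$, which preserves lower semi-continuity. Then

$$S_k=\Big\{x\in\mathcal X:\ \sup_n\ \inf_{z\in K_k,\ |z|<1/n}w(x+z)\le w(x)\Big\},$$

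which is Borel.

*The estimate.* Let $x\in S_k$, with associated points $x_n=x+z_n$, where $z_n\in K_k$. Fix a strategy. Run it from both $x$ and $x_n$, with the same control process and the same Brownian motion, and put $\Delta_s^n=X_s^{x_n}-X_s^x$.

The Lipschitz assumption and Gronwall's inequality give $\mathbf E|\Delta_s^n|^2\le C|z_n|^2$ for $s\le1$. Substituting this into the equation for $\Delta^n$ gives

$$\mathbf E|\Delta_s^n-z_n|^2\le Cs|z_n|^2\qquad\text{for }s\le1,$$

where $C$ depends only on the Lipschitz constants.

Suppose that $|\Delta-z_n|<\varepsilon_k|z_n|/2$. Then $0<|\Delta|<2\varepsilon_k$, and

$$\left|\frac{\Delta}{|\Delta|}-\frac{z_n}{|z_n|}\right|\le\frac{2|\Delta-z_n|}{|z_n|}<\varepsilon_k,$$

so $\Delta\in\hat K_k$. Chebyshev's inequality therefore yields $\mathbf P(\Delta_s^n\notin\hat K_k)\le4Cs/\varepsilon_k^2$, a bound independent of $n$.

On the event $\{\Delta_s^n\in\hat K_k\}$ we have $u_\star(X_s^{x_n})\ge g_k(X_s^x)$. Both functions take values in $[0,1]$, so (F3) at $x_n$ gives

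$$w(x_n)\ge\mathbf E\left[\int_0^hre^{-rs}g_k(X_s^x)\,ds+e^{-rh}w(X_h^{x_n})\right]-\frac{2rC}{\varepsilon_k^2}\,h^2.$$

Let $n\to\infty$. The left side tends to $w(x)$. Since $X_h^{x_n}\to X_h^x$ in $L^2$ and $w$ is bounded and lower semi-continuous, $\liminf_n\mathbf Ew(X_h^{x_n})\ge\mathbf Ew(X_h^x)$. This proves (3). ∎

### E Proof of the claim in Example 1

Start at the origin. The control $\lambda=0$ keeps the state on the axis, so $V[u^\star](0)\ge1$. By Theorem 1(a) and Corollary 1, it suffices to show that $v(0)\le1/2$ for large $M$.

Define

$$u_N=\sum_{n\le N}\zeta(2^nx_2)\sin(2^nx_1),\qquad\chi_N=\sum_{n\le N}4^{-n}\zeta(2^nx_2)\sin(2^nx_1).$$

The summands have disjoint supports. Hence $\partial_{11}\chi_N=-u_N$, $|\chi_N|\le|x_2|$, and $|u_N+\partial_{22}\chi_N|\le C\mathbf 1_{\{|x_2|\le1\}}$, with $C$ independent of $N$.

Under any strategy, Itô's formula gives

$$\Pi[u_N]=-2r\Pi[\chi_N]+\mathbf E\int_0^\infty re^{-rt}\lambda_t\,(u_N+\partial_{22}\chi_N)(X_t)\,dt.$$

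Let $F(x_2)=\sqrt{1+x_2^2}-1$. This function is convex, satisfies $F\le|x_2|$, and has $F''\ge2^{-3/2}$ on $[-1,1]$. By Itô's formula again,

$$\mathbf E\int_0^\infty re^{-rt}\lambda_tF''(X^2_t)\,dt=2r\Pi[F].$$

Combining these and letting $N\to\infty$ gives $\Pi[u_\infty]\le C\,\Pi[|x_2|]$, with $C$ independent of the strategy.

For $\delta\in(0,1]$ we have $|x_2|\le\delta x_2^2+\delta^{-1}\min\{|x_2|,1\}$. Also $\Pi[x_2^2]\le1/r$. Choose $\delta$ with $C\delta/r\le1/2$. Then $\Pi[u]\le1/2$ under every strategy whenever $M\ge C/\delta$. ∎

### F Proof of Lemma 5

By Farkas's lemma, reversibility means that the convex cone generated by the vectors $\pm\mu_j$ and $-\mu_j^2$ is all of $\mathbf R^d$.

Fix $\eta$ and $\varepsilon$, and let $K=\{z\ne0:|z/|z|-\eta|<\varepsilon\}$. Since $K$ is open, there are numbers $\alpha_j$ and $0<s_j<s_j'$ such that

$$\sum_j\left(\alpha_j\mu_j-\tfrac12t_j\mu_j^2\right)\in K\quad\text{whenever }t_j\in[s_j,s_j']\text{ for all }j. \tag{5}$$

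For small $\gamma>0$, run the signals one after another, each with the whole budget. Let $T_j=\int\lambda_j\,dt$ be the attention given to signal $j$ so far, and let $Y^j$ start at zero. End stage $j$ as soon as $T_j\ge\gamma s_j$ and $Y^j=\gamma\alpha_j$, and call this a success. If that has not happened when $T_j=\gamma s_j'$, end the stage anyway. After the last stage, stay silent until time $h=\gamma\sum_js_j'/\bar\lambda$.

As a function of $T_j$, the signal $Y^j$ is a Brownian motion $W$, independent of earlier stages, plus a term with bounded derivative. That term and the target $\gamma\alpha_j$ are both $O(\gamma)$. So for small $\gamma$, the intermediate value theorem shows that stage $j$ succeeds whenever

$$W_{\gamma s_j}>\sqrt\gamma\quad\text{and}\quad W_{\gamma s_j'}<-\sqrt\gamma.$$

By Brownian scaling, this event has a positive probability that does not depend on $\gamma$. Hence all stages succeed with probability bounded away from zero.

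When they do, (1) shows that $X_h-x$ is $\gamma$ times a vector of the form (5). For small $\gamma$ it therefore lies in $K(\eta,\varepsilon)$. ∎

### G Proof of Proposition 1

By Corollary 1, uniqueness for a payoff $u$ is equivalent to $V[u_\star]=V[u^\star]$. By Lemma 1, this equality implies comparison.

*2 implies 1.* Statement 2 is unaffected by adding a continuous function, so it suffices to treat $g=0$. Let $w=V[u_\star]$, a continuous super-solution. Silence gives $w\ge u_\star$, and so $w\ge(u_\star)^\star=u^\star$.

Take continuous $g_n\uparrow u_\star$, and $\Phi_n\in C^2$ with $\Phi_n''=(w-g_n)/\beta$. If $w-\Phi_n-\phi$ has a local minimum at $p$, the super-solution inequality gives $\phi''(p)\le0$. A continuous function with this property is concave, so $w-\Phi_n$ is concave. Thus $w$ is a difference of convex functions. Letting $n\to\infty$, its second derivative satisfies, as a measure,

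$$w''(dp)\le\frac{w-u_\star}\beta\,dp=\frac{w-u^\star}\beta\,dp.$$

The equality holds because $u$ is continuous almost everywhere.

Fix a strategy. By the Itô–Tanaka and occupation-time formulae, the finite-variation part of $dw(p_t)$ is at most

$$r(\lambda_t/\bar\lambda)(w-u^\star)(p_t)\,dt\le r(w-u^\star)(p_t)\,dt.$$

Hence $e^{-rt}w(p_t)+\int_0^tre^{-rs}u^\star(p_s)\,ds$ is a bounded local supermartingale, and so a supermartingale. Letting $t\to\infty$ gives $w\ge V[u^\star]$.

*1 implies that there are no spikes.* Suppose that $(u_\star)^\star(q)<\gamma<u^\star(q)$. Then $u_\star\le\gamma$ near $q$. So there is a bounded continuous $g\le0$ with $g(q)=0$ and $u_\star+g\le\gamma$ everywhere. Then

$$V[u_\star+g](q)\le\gamma<u^\star(q)\le V[u^\star+g](q),$$

and uniqueness fails for $u+g$.

*1 implies almost-everywhere continuity.* Suppose that $u^\star>u_\star$ on a set of positive measure. Let $F$ have a Lipschitz derivative on $[0,1]$ with $F''=u^\star-u_\star$ a.e. Then $F$ is convex and not affine.

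Fix an initial belief $p$. Under $\lambda\equiv\bar\lambda$, the law of $p_t$ has full support for $t>0$. So $\delta=V[F](p)-F(p)>0$, by Jensen's inequality. Under any strategy, the Itô–Tanaka and occupation-time formulae give

$$\Pi[F]-F(p)\le\bar\beta\,\Pi[u^\star-u_\star],\qquad\text{where }\bar\beta=\max\beta. \tag{6}$$

Let $g=3F/\delta$. Then $V[u_\star+g](p)\ge g(p)+3$. Since $u_\star\le1$, any strategy within $1$ of optimal for $u_\star+g$ has $\Pi[g]\ge g(p)+1$. By (6), it has $\Pi[u^\star-u_\star]\ge\delta/(3\bar\beta)$. Therefore

$$V[u^\star+g](p)\ge V[u_\star+g](p)+\frac{\delta}{3\bar\beta},$$

and uniqueness fails for $u+g$. ∎
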